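\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\gl}{\mathsf{g}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\jj}{\mathsf{j}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Jsec}{J_{\mathrm{sec}}}
\newcommand{\Jsech}{\widehat J_{\mathrm{sec}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{Finite-particle validation of score-based neural ordinary differential equations for reaction-diffusions}
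\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A score-based neural ODE solves a reaction-diffusion equation by moving particles that carry their own log-density and score. The known error bounds involve the mean square of a self-consistency residual, but a computation sees this residual on only $N$ trajectories. We study what these trajectories can certify. We assume exact time integration, smooth data with polynomially bounded derivatives, a Lipschitz drift, and a reaction rate that is bounded above, Lipschitz in space and non-increasing in the density. In dimension $d\ge2$, we approximate the density path of an \emph{arbitrary} smooth Lipschitz velocity by that of a velocity whose residual is exactly zero on all $N$ trajectories with high probability. If the sampling distribution has exponential tails, the derivatives of this velocity grow only like powers of $\log N$. The remaining results concern rates that are also bounded and Lipschitz in the log-density. Validating a velocity $v$ by its carried score takes $\exp\int_0^T\|\nabla v\|_\infty\dd t$ particles in the worst case, up to factors polynomial in the dimension, the inverse tolerance and size bounds on $v$ and the initial density. We then replace the carried score by a bounded secant of the carried log-density. The new loss bounds the time-averaged $L^1$ error with a polynomial number of samples, which does not depend on any derivative of $v$. For Lipschitz parametric families, the squared error of its minimizer is bounded, up to a dimension-free factor, by the tolerance plus the smallest continuous objective in the family.
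\end{abstract}

\section{Introduction}\label{sec:intro}

The reaction-diffusion-advection equation
\begin{equation}\label{eq:pde}
  \partial_t\rho+\nabla\!\cdot(\rho\,b)=\gamma\Delta\rho+g(t,x,\rho)\,\rho,\qquad \rho(0)=\rho_0,
\end{equation}
on $[0,T]\times\R^d$ includes the Fokker--Planck and Fisher--KPP equations. It can be read as transport with the velocity $b-\gamma\nabla\log\rho$, together with a local change of mass. Hou and Li~\cite{houli} use this form to solve it without a grid. A neural velocity $v$ moves weighted particles, and ODEs along each trajectory give the logarithm and the score of the density $\mu$ that $v$ induces. The network is trained to make the residual $R_v=v-b+\gamma\nabla\log\mu$ small at the particles.

The justification is a stability estimate: when the growth rate is bounded above, $J(v)=\int_0^T\!\int\mu|R_v|^2$ controls the distance from $\mu$ to $\rho$~\cite{houli}. A computation does not have access to $J(v)$. It has the values of $R_v$ on finitely many trajectories, and in high dimension there is usually no reference solution to compare with. Hou and Li leave open the passage from the trained loss to the continuous objective. The basic question is whether a velocity with a small loss on many fresh particles is accurate.

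We show that it need not be, and that the failure is as large as it could be. The cause is a reflecting wall. Suppose that a density solves the differential equation in a moving domain with a no-flux condition. Its probability flow is self-consistent inside the domain, and no trajectory ever reaches the boundary. A wall that starts outside the particle cloud is thus never detected, even after it has moved into the bulk and changed the density completely. In dimension at least two, one such wall can divide the mass into small cells and carry them along any prescribed flow.

This mechanism also indicates a remedy. Very little mass lies in the wall, but a fair amount lies within a short distance of it. A comparison of the log-density at two nearby points can therefore detect what the exact derivative misses. We prove that this comparison suffices for every admissible velocity.

All results assume exact integration of the characteristics and Assumption~\ref{ass:data}, which covers the Fisher--KPP equation and smooth Fokker--Planck equations with Lipschitz drift. All but the first also need a bounded rate (Assumption~\ref{ass:bounded}). For Fisher--KPP this is arranged by a truncation that leaves the solution unchanged. Our contributions are:
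\begin{itemize}
  \item a flexibility theorem for $d\ge2$: every density path induced by a smooth Lipschitz velocity is approximated by one with zero residual on all trajectories from a ball of radius $a$, and the velocity has derivatives polynomial in $a$ (Section~\ref{sec:flex});
  \item a secant loss that bounds the time-averaged $L^1$ error of every admissible velocity, with a polynomial number of samples and no dependence on the derivatives of the velocity (Section~\ref{sec:certificate});
  \item an oracle inequality for the minimizer of this loss over a Lipschitz parametric family, in terms of the continuous objective $J$ (Section~\ref{sec:training});
  \item the worst-case number of particles needed with the carried score, which is $e^{\Lambda}$ for $\Lambda=\int_0^T\|\nabla v\|_\infty\dd t$, up to polynomial factors. When $d\ge160\Lambda^3$, no initial sampling distribution chosen before the velocity avoids this cost for the importance-weighted residual (Section~\ref{sec:count}).
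\end{itemize}

\paragraph{Related work.}
Self-consistency objectives with a carried score were introduced for Fokker--Planck equations by Shen et al.~\cite{shen2022} and by Boffi and Vanden-Eijnden~\cite{boffi}, and developed in~\cite{shenwang,li2023,zhou2025,wuliao}. The error bounds in~\cite{shen2022,boffi,shenwang,wuliao,houli} use the exact integral of the residual. Our negative results are consistent with these bounds. They concern the estimates of that integral on sampled trajectories. Finite-sample theory for neural ODEs is available when samples of the target are given~\cite{marzouk}. Certificates for physics-informed networks under compactness assumptions are obtained in~\cite{mukherjee}.

Wenliang and Kanagawa~\cite{wenliang} showed that score-based discrepancies overlook isolated components and mixing weights. This is the closest phenomenon we know, but there the exact discrepancy is itself small. In our examples the solution can be a single Gaussian, the exact objective is bounded below, and the sampled objective is zero. Zhou~\cite{zhou2026} constructs inaccurate samplers with small errors under a reference distribution; we sample from the learned flow itself. That the probability flow of a reflected diffusion needs no reflection term is known; see Lou and Ermon~\cite{lou} and the rigorous treatment by Cont~\cite{cont}.

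Several tools come from elsewhere. Domains made of rooms and narrow passages are classical for Neumann problems~\cite{hempel}, and Duca, Joly and Turaev~\cite{duca} deform domains into chambers to control the Schr\"odinger equation. Our gradient bound is a Bernstein argument after a change of unknown, in the spirit of~\cite{souplet}. The stability lemma is a general relative-entropy computation~\cite{michel}. Differences of the log-density at nearby points have been used to fit unnormalized models~\cite{ceylan,pang}. We use them to validate a PDE solver.

Section~\ref{sec:flows} recalls the characteristic system and states the flexibility theorem. Section~\ref{sec:scheme} introduces the secant loss, Section~\ref{sec:count} counts the particles needed with the carried score, and Section~\ref{sec:conclusion} discusses the limitations. The proofs are in Appendices~\ref{app:stability}--\ref{app:count}.

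\section{Self-consistency on finitely many characteristics}\label{sec:flows}

We fix the assumptions (Section~\ref{sec:setting}), describe what the particles observe (Section~\ref{sec:char}), and state how little these observations constrain the density (Section~\ref{sec:flex}).

\subsection{Problem setting}\label{sec:setting}

Let $\gamma>0$ and write $\gl(t,x,\ell)=g(t,x,e^\ell)$. We use the Euclidean norm for vectors and the operator norm for matrices. The open ball of radius $a$ about the origin is $\Ball_a$.

\begin{assumption}\label{ass:data}
The functions $b$, $\log\rho_0$ and $\gl$ are smooth. Each of them, and each of their derivatives, is bounded by a polynomial in $|x|$ (in $|x|$ and $e^\ell$ for $\gl$). The density $\rho_0$ is bounded and has mass $M_0<\infty$. For some $G\ge0$,
\[
  |\nabla b|\le G,\qquad \gl\le G,\qquad |\partial_x\gl|\le G,\qquad \partial_\ell\gl\le0 .
\]
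Equation~\eqref{eq:pde} has a positive classical solution $\rho\in C([0,T];L^1(\R^d))$.
\end{assumption}

\subsection{Weighted characteristics and particle losses}\label{sec:char}

As in~\cite{houli}, a velocity $v$ is \emph{admissible} if $\nabla v$ is bounded and, on each of finitely many time windows, $v$ and its first three spatial derivatives are continuous up to the ends of the window. Draw $X_0$ from a positive probability density $q_0$ and solve
\begin{equation}\label{eq:char}
\begin{aligned}
  \dot X_t&=v, &\qquad \dot\ell_t&=-\nabla\!\cdot v+\gl,\\
  \dot\lambda_t&=\gl, & \dot S_t&=-(\nabla v)^\top S_t-\nabla(\nabla\!\cdot v)+\partial_x\gl+(\partial_\ell\gl)S_t,
\end{aligned}
\end{equation}
with coefficients evaluated at $(t,X_t,\ell_t)$. The initial values are $\ell_0=\log\rho_0(X_0)$, $S_0=\nabla\log\rho_0(X_0)$ and $\lambda_0=\log(\rho_0/q_0)(X_0)$. Let $\Phi_t$ be the flow of $v$, and let $\mu=\mu[v]$ solve
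\[
  \partial_t\mu+\nabla\!\cdot(\mu v)=g(t,x,\mu)\mu,\qquad\mu(0)=\rho_0 .
\]
It is shown in~\cite[Section~2]{houli} that $\mu$ is a well-defined positive classical solution and that
\begin{equation}\label{eq:carry}
  \ell_t=\log\mu(t,X_t),\qquad S_t=\nabla\log\mu(t,X_t),\qquad \E\bigl[e^{\lambda_t}F(X_t)\bigr]=\int\mu_tF\dd x\quad(F\ge0).
\end{equation}
In particular, for every Borel set $E$,
\begin{equation}\label{eq:mass}
  \int_{\Phi_t(E)}\mu_t\dd x\le e^{Gt}\int_E\rho_0\dd x .
\end{equation}

The residual, the continuous objective and its estimate from $N$ independent particles are
\[
  R_v=v-b+\gamma\nabla\log\mu,\quad
  J(v)=\int_0^T\!\!\int\mu|R_v|^2\dd x\dd t,\quad
  \widehat J_N(v)=\frac1N\sum_{i=1}^N\int_0^Te^{\lambda^i_t}|R_v(t,X^i_t)|^2\dd t .
\]
The objective of~\cite{houli} also divides by the mass at time $t$. When $g$ is bounded, this changes $J$ by a bounded factor. The training loss of~\cite{houli} has a second term, the residual $P(v)$ of the equation for the exact velocity. It satisfies
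\begin{equation}\label{eq:P}
  P(v)=\partial_tR_v+\nabla(v\cdot R_v)-(\partial_\ell\gl)R_v .
\end{equation}
We measure the error by
\[
  \Err(v)=\frac1T\int_0^T\|\mu_t-\rho_t\|_{L^1}^2\dd t .
\]

\begin{definition}[Silent points and particle losses]\label{def:silent}
A point $x_0$ is \emph{silent} for $v$ if $R_v=0$ on a neighborhood of $\{(t,\Phi_t(x_0)):0\le t\le T\}$ in $[0,T]\times\R^d$. A \emph{particle loss} is a non-negative function of $v$ and the starting points $X_0^1,\dots,X_0^N$ that vanishes whenever all these points are silent.
\end{definition}

The estimate $\widehat J_N$ is a particle loss. By~\eqref{eq:P}, so is the training loss of~\cite{houli} evaluated at the velocity that generated the data, whatever the regression weights, time points and Huber thresholds. So is the sampled Sobolev loss of~\cite{shen2022}, which includes derivatives of $R_v$.

\subsection{Flexibility of the induced density}\label{sec:flex}

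\begin{theorem}[Flexibility]\label{thm:flex}
Let Assumption~\ref{ass:data} hold and let $d\ge2$. Let $u$ be any smooth admissible velocity and let $\varepsilon>0$. For every $a\ge1$ there is a smooth, compactly supported velocity $v_a$ such that
\begin{enumerate}
  \item[(i)] every point of $\Ball_a$ is silent for $v_a$;
  \item[(ii)] $\sup_{0\le t\le T}\|\mu[v_a]_t-\mu[u]_t\|_{L^1}\le\varepsilon$;
  \item[(iii)] $\|v_a\|_{C^k([0,T]\times\R^d)}\le C_ka^{p_k}$ for every $k\ge0$.
\end{enumerate}
The constants $C_k$ and $p_k$ may depend on $d$, the equation, $u$ and $\varepsilon$, but not on $a$.
\end{theorem}

The velocity $u$ need have no relation to $b$ or $\gamma$. For the heat equation, $u=0$ gives a density that hardly diffuses, and $u=-x$ gives one that concentrates. Taking $a=C\log N$ and applying a union bound gives the following statement.

\begin{corollary}\label{cor:flex}
In the setting of Theorem~\ref{thm:flex}, suppose that $\int e^{c|x|}q_0\dd x<\infty$ for some $c>0$. For every $N\ge2$ there is a deterministic velocity $v$, with $\|v\|_{C^k}\le C_k'(\log N)^{p_k}$ for all $k$, such that $\sup_t\|\mu[v]_t-\mu[u]_t\|_{L^1}\le\varepsilon$ and, with probability at least $1-1/N$, every particle loss of $v$ is zero.
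\end{corollary}

The velocity is fixed before the particles are drawn, so a held-out sample does not expose it. It also minimizes the regression on its own particle data, so it is a fixed point of the frozen-velocity iteration. The Gaussian mixtures used as sampling distributions in~\cite{houli} satisfy the moment condition.

The restriction $d\ge2$ is necessary. Take $d=1$ and $g=0$. Suppose that (i) holds along a sequence $a\to\infty$ and that $\mu[v_a]\to\mu[u]$ in $C([0,T];L^1)$. The intervals $\Phi_t(\Ball_a)$ carry all but a vanishing part of the mass. Since $\mu[u]>0$, they exhaust $\R$, uniformly in $t$. The equation holds on these intervals, so $\mu[u]$ solves~\eqref{eq:pde}.

\section{A secant scheme}\label{sec:scheme}

We now modify the loss so that it detects walls. We define the loss (Section~\ref{sec:loss}), show that it bounds the error (Section~\ref{sec:certificate}), and compare its minimizer with the continuous objective (Section~\ref{sec:training}).

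\begin{assumption}[Bounded rate]\label{ass:bounded}
Assumption~\ref{ass:data} holds, and also $|\gl|\le G$ and $|\partial_\ell\gl|\le G$.
\end{assumption}

The Fisher--KPP solution stays below the larger of $\sup\rho_0$ and the carrying capacity. We can smoothly flatten $g$ above this level without changing $\rho$, and Assumption~\ref{ass:bounded} then holds. The characteristics are integrated with the flattened rate.

In Sections~\ref{sec:scheme} and~\ref{sec:count} and their proofs, $C$ denotes constants that depend only on $\gamma$, $T$, $G$ and $M_0$. They do not depend on $d$ or $v$.

\subsection{Loss function}\label{sec:loss}

Let $\ev_1,\dots,\ev_d$ be the coordinate vectors. For $s\ne0$ we define the \emph{secant score} and the \emph{secant residual} by
\begin{equation}\label{eq:secant}
  S_j^s(t,x)=\frac2s\tanh\frac{\log\mu(t,x+s\ev_j)-\log\mu(t,x)}2,\qquad
  R_j^s=(v-b)_j+\gamma S_j^s .
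\end{equation}
The secant score tends to $\partial_j\log\mu$ as $s\to0$, and it is bounded by $2/|s|$.

Choose a tolerance $\varepsilon\in(0,1]$ and a speed threshold $B\ge\max\{1,\|\nabla\rho_0\|_{L^1}\}$, and set
\begin{equation}\label{eq:r}
  r=\frac{\min\{1,\gamma\}}2\,\frac{\varepsilon^{3/2}}{B^2\sqrt d},\qquad \Gamma=\frac{3\gamma}r .
\end{equation}
Draw independently $X_0\sim\rho_0/M_0$, a uniform time $t\in[0,T]$, a uniform index $j\in\{1,\dots,d\}$ and a uniform step $s\in[-2r,-r]\cup[r,2r]$. Let
\begin{equation}\label{eq:Y}
  W=\sup_{0\le t'\le T}|v-b|(t',X_{t'}),\qquad
  Y=\min\Bigl\{\Gamma^2,\ |R_j^s(t,X_t)|^2+\Gamma^2\,(W/B-1)_+\Bigr\}.
\end{equation}
We put $\jj(t)=d\,\E[Y\mid t]$ and $\Jsec(v)=dT\,\E Y=\int_0^T\jj(t)\dd t$. The secant loss $\Jsech(v)$ is $dT$ times the mean of $N$ independent copies of $Y$ (Algorithm~\ref{alg:secant}). The only derivative of $v$ that it uses is the divergence.

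\begin{algorithm}[t]
\caption{Evaluation of the secant loss}\label{alg:secant}
\begin{algorithmic}[1]
\Require $\rho_0,b,\gamma,g,T$; an admissible velocity $v$; parameters $\varepsilon,B,N$
\For{$i=1,\dots,N$}
  \State draw $(X_0,t,j,s)$
  \State integrate $(X,\ell)$ by \eqref{eq:char} over $[0,T]$; record $X_t$, $\ell_t$ and $W$
  \State integrate the position from $X_t+s\ev_j$ at time $t$ back to time $0$
  \State integrate $\ell$ forward along this second trajectory to get $\log\mu(t,X_t+s\ev_j)$
  \State compute $Y^i$ by \eqref{eq:secant} and \eqref{eq:Y}
\EndFor
\State \Return $\Jsech(v)=\frac{dT}N\sum_iY^i$
\end{algorithmic}
\end{algorithm}

\subsection{Error bound from finitely many particles}\label{sec:certificate}

\begin{theorem}[Secant residual inequality]\label{thm:sound}
Let Assumption~\ref{ass:bounded} hold, let $\varepsilon$ and $B$ be as above, and let $v$ be any admissible velocity.
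\begin{enumerate}
  \item[(i)] For every $t\in[0,T]$,
  \[
    \|\mu_t-\rho_t\|_{L^1}^2\le C\bigl(\Jsec(v)+\varepsilon+\varepsilon^2\,\jj(t)\bigr).
  \]
  In particular, $\Err(v)\le C(\Jsec(v)+\varepsilon)$.
  \item[(ii)] Let $\delta\in(0,1)$ and $N\ge Cd^2B^4\varepsilon^{-4}\log(2/\delta)$. If the samples are independent of $v$, then with probability at least $1-\delta$,
  \[
    \Err(v)\le C\bigl(\Jsech(v)+\varepsilon\bigr).
  \]
\end{enumerate}
\end{theorem}

No quantitative bound on $v$ or its derivatives enters this theorem. The threshold $B$ is chosen by the user, and trajectories that exceed it are charged in the loss. The error at a given time $t$ is bounded by (i) once $\jj(t)$ has been estimated, which takes the same number of samples with $t$ held fixed.

\subsection{The trained loss and the continuous objective}\label{sec:training}

A test is useful only if accurate velocities pass it. Write $R_j$ for the components of $R_v$.

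\begin{proposition}\label{prop:complete}
Let Assumption~\ref{ass:bounded} hold, and let $v$ be admissible with $|\nabla v|\le B$. Then
\[
  \Jsec(v)\le C\int_0^T\!\!\int\mu\sum_{j=1}^d\min\Bigl\{R_j^2,\frac{|R_j|}r\Bigr\}\dd x\dd t+C\varepsilon+\frac{Cd}{r^2}\,\Prob(W>B).
\]
\end{proposition}

The first term is at most $CJ(v)$. To control the last term we collect the relevant bounds in one number.

\begin{definition}[Size]\label{def:size}
Let $L\ge d$. An admissible velocity has \emph{size at most $L$}, for the given data, if $|\nabla v|+|\nabla(\nabla\!\cdot v)|\le L$, if every trajectory satisfies
\[
  |v-b|(t,X_t)+|S_0|\le L(1+|X_0|),\qquad0\le t\le T,
\]
and if $\E\,e^{|X_0|/L}\le2$ for $X_0\sim\rho_0/M_0$.
\end{definition}

For a Gaussian $\rho_0$, the velocity in~\cite{houli} is a fixed affine field plus a network with bounded output. Its size is then bounded linearly in terms of the bounds on the network and its first two derivatives.

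\begin{theorem}[Oracle inequality]\label{thm:oracle}
Let Assumption~\ref{ass:bounded} hold. Let $\{v_\theta\}$ be a family of velocities of size at most $L$, indexed by a compact subset of the unit ball of $\R^p$, with $|v_\theta(t,0)|\le L$ and
\[
  |v_\theta-v_{\theta'}|+|\nabla\!\cdot(v_\theta-v_{\theta'})|\le L(1+|x|)\,|\theta-\theta'| .
\]
Take $B=(1+2M_0)L^5/\varepsilon$ and $N\ge C(L/\varepsilon)^C\bigl(p+\log(2/\delta)\bigr)$, and use the same draws $(X_0,t,j,s)$ for all $\theta$. With probability at least $1-\delta$, simultaneously for all $\theta$,
\[
  \Err(v_\theta)\le C\bigl(\Jsech(v_\theta)+\varepsilon\bigr),\qquad
  \Jsech(v_\theta)\le C\bigl(J(v_\theta)+\varepsilon\bigr).
\]
On this event, every minimizer $\widehat\theta$ of the secant loss satisfies
\[
  \Err(v_{\widehat\theta})\le C\Bigl(\inf_\theta J(v_\theta)+\varepsilon\Bigr).
\]
\end{theorem}

The first inequality applies to the output of any optimizer run on these samples. The number of samples is polynomial in $L$, although the flow can separate points by a factor $e^{LT}$.

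\section{Number of particles needed with the carried score}\label{sec:count}

We return to $\widehat J_N$. The relevant quantity is the total stretching $\Lambda(v)=\int_0^T\sup_x|\nabla v(t,x)|\dd t$.

\begin{theorem}[Sharp exponential cost]\label{thm:count}
\leavevmode
\begin{enumerate}
  \item[(i)] Let Assumption~\ref{ass:bounded} hold, let $q_0=\rho_0/M_0$, and let $\varepsilon,\delta\in(0,1)$. Fix a velocity $v$ of size at most $L$ with $\Lambda(v)\le\Lambda$. If
  \[
    N\ge C(L/\varepsilon)^C\,e^{\Lambda}\log(2/\delta),
  \]
  then $\Err(v)\le C(\widehat J_N(v)+\varepsilon)$ with probability at least $1-\delta$.
  \item[(ii)] Consider the heat equation, with $b=0$, $g=0$ and $\gamma=T=M_0=1$. For every $d\ge1$ and $\Lambda\ge C$ there are a centered isotropic Gaussian $\rho_0$ and a smooth velocity $v$ of size at most $C(d+\Lambda^3)$ such that
  \[
    \Lambda(v)\le\Lambda,\qquad P(v)\equiv0,\qquad\Err(v)\ge\tfrac1{25}.
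  \]
  With probability at least $1-CNe^{-\Lambda}$, all of $N$ points drawn from $\rho_0$ are silent.
  \item[(iii)] Suppose also that $d\ge160\Lambda^3$. For the same $\rho_0$ and every positive sampling density $q_0$, there is a velocity $v$ as in (ii) such that, for particles drawn from $q_0$,
  \[
    \Prob\bigl(\widehat J_N(v)\le e^{-\Lambda}\bigr)\ge1-CN\sqrt\Lambda\,e^{-\Lambda}.
  \]
\end{enumerate}
\end{theorem}

The example is explicit. We take $\rho_0=\mathcal N(0,\sigma^2I)$ and put a fixed reflecting hyperplane at distance one from the origin. The resulting velocity~\eqref{eq:example} is the exact velocity plus one bounded ridge function. For $\sigma=1/6$, a sample of $10^5$ particles has zero loss with probability above $0.999$, while $\|\mu_t-\rho_t\|_{L^1}\ge0.3$ for $t\ge1/2$.

The carried score can be as large as $e^\Lambda$, so a direct concentration bound for $|R_v|^2$ would ask for $e^{2\Lambda}$ particles. The smaller exponent in (i) comes from Section~\ref{sec:scheme}. Theorem~\ref{thm:sound} and Proposition~\ref{prop:complete} show that large residuals need only be charged linearly.

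\section{Conclusion and discussion}\label{sec:conclusion}

The carried score is exact at each particle, but it says nothing about the set of trajectories that were not sampled. The flow can compress that set into a wall. For the equations considered here, this makes the sampled residual exponentially expensive as a worst-case test of accuracy. A bounded secant of the carried log-density restores the error bound with polynomially many samples, at the price of a second trajectory for each sample.

The results have limitations. We show that inaccurate velocities with zero loss exist, and we do not claim that a given optimizer finds them. The velocities of Theorem~\ref{thm:flex} are smooth fields, with constants that may be large, and we do not realize them in a fixed architecture. The negative results do not cover losses that integrate the score by parts, as in the sequential method of~\cite{boffi} and in~\cite{li2023}. Nor do they cover extra collocation points placed away from the trajectories, as in~\cite{wuliao}. Theorem~\ref{thm:oracle} bounds the number of samples and says nothing about the cost of optimization. The polynomial exponents are not optimized, and we have not tested the secant loss numerically.

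Two extensions remain open. One is the effect of time discretization. The other is a growth rate that is unbounded above, as in the Ornstein--Uhlenbeck and Wasserstein--Fisher--Rao examples of~\cite{houli}.

\begin{thebibliography}{99}\small

\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.

\bibitem{boffi} N. M. Boffi and E. Vanden-Eijnden. Probability flow solution of the Fokker--Planck equation. \emph{Mach. Learn.: Sci. Technol.}, 4, 2023. arXiv:2206.04642.

\bibitem{ceylan} C. Ceylan and M. U. Gutmann. Conditional noise-contrastive estimation of unnormalised models. \emph{ICML}, 2018.

\bibitem{cont} R. Cont. Reflected diffusion, no-flux continuity equations and confined Lagrangian flows in bounded domains. arXiv:2607.28344, 2026.

\bibitem{duca} A. Duca, R. Joly and D. Turaev. Control of the Schr\"odinger equation by slow deformations of the domain. \emph{Ann. Inst. H. Poincar\'e C}, 41, 2024.

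\bibitem{hempel} R. Hempel, L. A. Seco and B. Simon. The essential spectrum of Neumann Laplacians on some bounded singular domains. \emph{J. Funct. Anal.}, 102, 1991.

\bibitem{houli} J. Hou and W. Li. Score-based neural ordinary differential equations for reaction-diffusions. arXiv:2611.18467, 2026.

\bibitem{lsu} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'ceva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. AMS, 1968.

\bibitem{li2023} L. Li, S. Hurault and J. Solomon. Self-consistent velocity matching of probability flows. \emph{NeurIPS}, 2023. arXiv:2301.13737.

\bibitem{lieberman} G. M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem{lou} A. Lou and S. Ermon. Reflected diffusion models. \emph{ICML}, 2023.

\bibitem{marzouk} Y. Marzouk, Z. Ren, S. Wang and J. Zech. Distribution learning via neural differential equations: a nonparametric statistical perspective. arXiv:2309.01043, 2023.

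\bibitem{michel} P. Michel, S. Mischler and B. Perthame. General relative entropy inequality: an illustration on growth models. \emph{J. Math. Pures Appl.}, 84, 2005.

\bibitem{milnor} J. Milnor. \emph{Topology from the Differentiable Viewpoint}. University Press of Virginia, 1965.

\bibitem{mukherjee} A. Mukherjee, M. Fitzsimmons, D. C. Del Rey Fern\'andez and J. Liu. Rigorous error certification for neural PDE solvers: from empirical residuals to solution guarantees. arXiv:2603.19165, 2026.

\bibitem{pang} T. Pang, K. Xu, C. Li, Y. Song, S. Ermon and J. Zhu. Efficient learning of generative models via finite-difference score matching. \emph{NeurIPS}, 2020.

\bibitem{shenwang} Z. Shen and Z. Wang. Entropy-dissipation informed neural network for McKean--Vlasov type PDEs. \emph{NeurIPS}, 2023.

\bibitem{shen2022} Z. Shen, Z. Wang, S. Kale, A. Ribeiro, A. Karbasi and H. Hassani. Self-consistency of the Fokker--Planck equation. \emph{COLT}, 2022. arXiv:2206.00860.

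\bibitem{souplet} P. Souplet and Q. S. Zhang. Sharp gradient estimate and Yau's Liouville theorem for the heat equation on noncompact manifolds. \emph{Bull. London Math. Soc.}, 38, 2006.

\bibitem{stein} E. M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem{wenliang} L. K. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.

\bibitem{wuliao} X. Wu and Q. Liao. Adaptive probability flow residual minimization for high-dimensional Fokker--Planck equations. arXiv:2512.19196, 2025.

\bibitem{zhou2025} M. Zhou, S. Osher and W. Li. Simulating Fokker--Planck equations via mean field control of score-based normalizing flows. arXiv:2506.05723, 2025.

\bibitem{zhou2026} Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.

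\end{thebibliography}

\appendix

\section{The stability estimate}\label{app:stability}

This appendix proves an estimate used for both Theorem~\ref{thm:flex} and Theorem~\ref{thm:sound}. It allows an error in the flux together with $L^1$ errors in the source and the initial value. We abbreviate $f(\nu)=g(t,x,\nu)\nu$, with $f(0)=0$. Its derivative in the density is $\gl+\partial_\ell\gl\le G$.

\begin{lemma}\label{lem:stab}
Let Assumption~\ref{ass:data} hold. For $t_1\le t\le T$, let $\Omega_t$ be either $\R^d$ or a smooth family of smooth bounded domains, with outer normal $\nv$ and normal velocity $V$. Let $n,\nu>0$ have mass at most $M$ in $\Omega_t$. Suppose that they are continuous and that, except at finitely many times, they are classical solutions of
\[
  \partial_tn+\nabla\!\cdot F_n=f(n),\qquad\partial_t\nu+\nabla\!\cdot F_\nu=f(\nu)+\xi,
\]
where $F_n=nb-\gamma\nabla n$ and $F_\nu=\nu b-\gamma\nabla\nu+m$. In the bounded case, suppose that $F_n\cdot\nv=nV$ and $F_\nu\cdot\nv=\nu V$ on $\partial\Omega_t$. Then
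\[
  \|\nu_t-n_t\|_{L^1(\Omega_t)}^2\le2Me^{GT}\Bigl[\|\nu_{t_1}-n_{t_1}\|_{L^1(\Omega_{t_1})}+\int_{t_1}^T\!\!\int_{\Omega_{t'}}\Bigl(\frac{|m|^2}{3\gamma\nu}+3|\xi|\Bigr)\dd x\dd t'\Bigr].
\]
\end{lemma}

\begin{proof}
We may assume that the right-hand side is finite. Let $H(\nu,n)=(\nu-n)^2/(\nu+n)$, and denote its partial derivatives by subscripts. Then
\[
  H_1=1-\frac{4n^2}{(\nu+n)^2}\in[-3,1],\qquad 0\le\nu H_{11}=\frac{8\nu n^2}{(\nu+n)^3}\le\frac{32}{27}.
\]
Homogeneity gives $H=\nu H_1+nH_2$, $\nu\nabla H_1+n\nabla H_2=0$ and $\nabla H_1=\nu H_{11}\nabla h$, where $h=\log(\nu/n)$. Also $F_\nu-(\nu/n)F_n=m-\gamma\nu\nabla h$. Hence
\begin{align*}
  \partial_tH+\nabla\!\cdot(H_1F_\nu+H_2F_n)
  ={}&\nu H_{11}\nabla h\cdot(m-\gamma\nu\nabla h)\\
  &+g(n)H+\bigl(g(\nu)-g(n)\bigr)\nu H_1+H_1\xi .
\end{align*}
The first term is at most $H_{11}|m|^2/(4\gamma)\le|m|^2/(3\gamma\nu)$. The third is non-positive, because $g$ is non-increasing and $H_1$ has the sign of $\nu-n$. The right-hand side is therefore at most $GH+|m|^2/(3\gamma\nu)+3|\xi|$.

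We integrate over $\Omega_t$. In the bounded case the normal flux is $HV$, which cancels the term produced by the motion of the boundary. On $\R^d$ the flux equals $Hb-\gamma\nabla H+H_1m$. We test with a cutoff at radius $a$ and move all derivatives onto it. The cutoff terms vanish as $a\to\infty$, since $H\le\nu+n$, $b$ grows at most linearly, and $m$ is integrable by the Cauchy--Schwarz inequality. The claim follows from Gr\"onwall's lemma, $H\le|\nu-n|$ and $\|\nu-n\|_{L^1}^2\le2M\int H$.
\end{proof}

\section{Reflecting walls}\label{app:flex}

This appendix proves Theorem~\ref{thm:flex}. We build a moving domain, solve a no-flux problem in it with polynomial bounds, and compare the solution with $\mu[u]$. We fix $\eta\in(0,1)$, to be chosen in terms of $\varepsilon$ at the end.

\subsection{Cells and the moving domain}\label{app:cells}

Choose a ball outside which $\rho_0$ has mass at most $\eta$. Multiply $u$ by a cutoff that equals one near all trajectories from this ball. By~\eqref{eq:mass}, this changes $\mu[u]$ by at most $2e^{GT}\eta$ in $L^1$. We may thus assume that $u$ is compactly supported in $\Ball_A$, where $A\ge2$ and $\int_{|x|\ge A}\rho_0\le\eta$. Let $\Psi_t$ be the flow of $u$ and let $\nu=\mu[u]$.

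\paragraph{Cells.}
Let $h\in(0,1)$. Vitali's covering theorem gives finitely many disjoint closed balls $D_i\subset\Ball_A$, with centers $y_i$ and radii at most $h$, whose union $D$ satisfies
\begin{equation}\label{eq:cover}
  \int_{\R^d\setminus D}\rho_0\dd x\le2\eta .
\end{equation}
Choose slightly larger concentric open balls $D_i'$, with union $D'$. Choose smooth cutoffs $0\le\vartheta_i\le1$ that equal one on $D_i'$ and have disjoint supports in $\Ball_A\cap\{|y-y_i|<2h\}$.

\paragraph{A corrector.}
We tilt $\nu$ in each cell so that $u$ becomes almost self-consistent there. Set
\[
  \pi(t,y)=\nabla\Psi_t(y)^\top R_u(t,\Psi_t(y)),\qquad
  \chi(t,\Psi_t(y))=-\frac1\gamma\sum_i\vartheta_i(y)\,\pi(t,y_i)\cdot(y-y_i),
\]
and let $\tilde\nu=\nu e^\chi$. Both $\chi$ and $(\partial_t+u\cdot\nabla)\chi$ are supported in $\Ball_A$ and are $O(h)$, with constants independent of the cells. For $y\in D_i'$,
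\[
  \nabla\Psi_t(y)^\top(R_u+\gamma\nabla\chi)(t,\Psi_t(y))=\pi(t,y)-\pi(t,y_i)=O(h).
\]
The function $\tilde\nu$ solves the perturbed equation of Lemma~\ref{lem:stab} with flux $F_{\tilde\nu}=\tilde\nu u$ and
\[
  m=\tilde\nu\,(R_u+\gamma\nabla\chi),\qquad
  \xi=\tilde\nu\,\bigl(g(\nu)-g(\tilde\nu)+(\partial_t+u\cdot\nabla)\chi\bigr).
\]
We fix $h$, and the cells, so that for all $t$,
\begin{equation}\label{eq:corrector}
  \|\tilde\nu_t-\nu_t\|_{L^1}\le\eta,\qquad\|\xi_t\|_{L^1}\le\eta,\qquad\int_{\Psi_t(D')}\frac{|m|^2}{\tilde\nu}\dd x\le\eta .
\end{equation}

\paragraph{Narrow passages.}
Since $d\ge2$, a ball with finitely many points removed is connected. We can therefore apply the homogeneity lemma~\cite[\S4]{milnor} to the centers one at a time. This gives a diffeomorphism $\Theta_1$, compactly supported in $\Ball_A$, that sends every $y_i$ to the first coordinate axis. For $\iota\in(0,1]$ consider the ellipsoid
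\[
  E^\iota=\bigl\{x_1^2+\iota^{-2}(x_2^2+\dots+x_d^2)<A^2\bigr\}.
\]
Its volume tends to zero with $\iota$. Fix $\iota_0$ so small that the integral of $|m|^2/\tilde\nu$ over $\Psi_t(\Theta_1^{-1}(E^{\iota_0}))$ is at most $\eta$ for all $t$.

The open set $\Theta_1^{-1}(E^{\iota_0})$ contains every $y_i$. Let $\Theta_2$ be a diffeomorphism, supported in $D'$ and radial in each $D_i'$, that contracts every $D_i$ into this set. Put $\Theta=\Theta_1\circ\Theta_2$ and $O=\Theta^{-1}(E^{\iota_0})$. Then $D\subset O\subset D'\cup\Theta_1^{-1}(E^{\iota_0})$, so
\begin{equation}\label{eq:passages}
  \int_{\Psi_t(O)}\frac{|m|^2}{\tilde\nu}\dd x\le2\eta .
\end{equation}

\paragraph{The moving domain.}
Let $a\ge A$. Let $t_1\in(0,T)$ be a time that we fix in Section~\ref{app:compare}, independently of $a$. We define a smooth family of ellipsoids $E_t$ in three stages.
\begin{itemize}
  \item On $[0,t_1/2]$, $E_t$ is the ball of radius $A+(a+2-A)\varpi(t)$, where $\varpi$ decreases from $1$ to $0$.
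  \item On $[t_1/2,t_1]$, $E_t=E^{\iota(t)}$, where $\iota$ decreases from $1$ to $\iota_0$.
  \item On $[t_1,T]$, $E_t=E^{\iota_0}$.
\end{itemize}
The functions $\varpi$ and $\iota$ are smooth, constant near the ends of their intervals, and independent of $a$. Set
\[
  \Omega_t=\Psi_t\bigl(\Theta^{-1}(E_t)\bigr),\qquad\mathcal Q=\{(t,x):0\le t\le T,\ x\in\overline{\Omega_t}\}.
\]
Then $\Psi_t(D)\subset\Omega_t$ for all $t$. In the first stage $\Omega_t$ is the ball $E_t$, and $\Omega_0=\Ball_{a+2}$. After the first stage it does not depend on $a$. In the third stage $\Omega_t=\Psi_t(O)$ moves with the velocity $u$.

\subsection{A reflecting solution with polynomial bounds}\label{app:reflect}

We call a quantity \emph{tame} if its absolute value is at most $C'a^{p'}$ with $C'$ and $p'$ independent of $a$. For a function, the bound must hold on all of its domain.

\begin{lemma}\label{lem:reflect}
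For $a\ge A$ there are a smooth function $n>0$ on $\mathcal Q$ and a smooth, compactly supported velocity $v_a$ with the following properties.
\begin{enumerate}
  \item[(a)] $(nb-\gamma\nabla n)\cdot\nv=nV$ on $\partial\Omega_t$, and $n(0)=\rho_0$ on $\Ball_{a+1}$.
  \item[(b)] $n$ satisfies the differential equation in~\eqref{eq:pde} wherever $t\ge t_1/2$ or $|x|\le a+1$.
  \item[(c)] $v_a$ and each of its derivatives are tame, and every point of $\Ball_a$ is silent.
  \item[(d)] With $n$ extended by zero, $\sup_t\|n_t-\mu[v_a]_t\|_{L^1}\le9e^{GT}\int_{|x|\ge a}\rho_0\dd x$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work with $w=\log n$.

\emph{Boundary condition.}
Let $\varrho(t,x)$ be the distance from $x\in\overline{\Omega_t}$ to $\partial\Omega_t$. By the description of $\Omega_t$, there are $r_0\in(0,1]$ and $\kappa$, independent of $a$, with two properties. The principal curvatures of $\partial\Omega_t$ are bounded by $\kappa$. On the collar $\{\varrho\le r_0\}$, the function $\varrho$ is smooth and has tame derivatives. On the boundary, $\nv=-\nabla\varrho$ and $V=\partial_t\varrho$. On the collar define
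\[
  \varphi=\gamma^{-1}\bigl[\partial_t\varrho+(b-\gamma\nabla\log\rho_0)\cdot\nabla\varrho\bigr],\qquad
  r_1=\min\{r_0,(1+\sup|\varphi|)^{-1}\}.
\]
Let $\mathsf d=\varrho\,\zeta_1(\varrho/r_1)$, where $0\le\zeta_1\le1$ is smooth, equals one on $[0,\frac12]$ and vanishes on $[1,\infty)$. Put $w_*=\log\rho_0+\mathsf d\,\varphi$. Then $|w_*-\log\rho_0|\le1$, all derivatives of $\mathsf d$ and $w_*$ are tame, and $(b-\gamma\nabla w_*)\cdot\nv=V$ on the boundary. Define
\[
  \beta=2\gamma\nabla w_*-b,\qquad
  c_0=-\partial_tw_*+\gamma\Delta w_*+\gamma|\nabla w_*|^2-b\cdot\nabla w_*-\nabla\!\cdot b .
\]
The number $K=1+\sup|c_0|+\sup|\gl(t,x,w_*)|$ is tame, because $e^{w_*}\le e\sup\rho_0$.

\emph{Existence.}
To make the initial and boundary data compatible, we switch off the source near the initial boundary. For $\tau\in(0,1/K]$ let
\[
  \zeta(t,x)=1-\zeta_1(t/\tau)\,\zeta_2(|x|-a),
\]
where $0\le\zeta_2\le1$ is smooth, vanishes on $(-\infty,1]$ and equals one on $[\frac32,\infty)$. With $c=c_0+\gl(t,x,w_*+z)$, consider
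\begin{equation}\label{eq:z}
  \partial_tz=\gamma\Delta z+\gamma|\nabla z|^2+\beta\cdot\nabla z+\zeta c\ \text{ in }\Omega_t,\qquad
  \partial_\nv z=0\ \text{ on }\partial\Omega_t,\qquad z(0)=0 .
\end{equation}
Since $\gl$ is non-increasing in $\ell$, the functions $-Kt$ and $Kt$ are a subsolution and a supersolution. In the unknown $e^z$, and after pulling back to a fixed ball, \eqref{eq:z} is a semilinear, uniformly parabolic oblique derivative problem with smooth coefficients. The function $z=0$ solves it near $\{0\}\times\partial\Omega_0$, so the compatibility conditions of all orders hold. Linear Schauder theory~\cite[Chapter~IV]{lsu} and monotone iteration give a solution that is smooth on $\mathcal Q$, with $|z|\le Kt$.

Set $w=w_*+z$, $n=e^w$ and $v=b-\gamma\nabla w$. Then (a) holds, and substitution in~\eqref{eq:z} gives
\begin{equation}\label{eq:n}
  \partial_tn+\nabla\!\cdot(nv)=\tilde g\,n,\qquad
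  \tilde g=\zeta\,\gl(t,x,w)-(1-\zeta)c_0\le G+K\mathbf 1_{\{t<\tau\}} .
\end{equation}
Since $n(0)\le e\rho_0$ and $K\tau\le1$, the mass of $n$ is at most $e^{2+GT}M_0$.

\emph{Gradient bound.}
We show that $\nabla z$ has a tame bound independent of $\tau$. Let $\alpha=1/(2+KT)$ and $U=e^{\alpha z}\in[1/e,e]$. The number $\Sigma=1/\alpha-1\ge1$ is tame, and
\[
  \partial_tU=\gamma\Delta U+\gamma\Sigma\frac{|\nabla U|^2}U+\beta\cdot\nabla U+\alpha\zeta cU .
\]
Hence $Q=|\nabla U|^2$ satisfies
\begin{equation}\label{eq:Q}
  (\partial_t-\gamma\Delta)Q\le\Bigl(\beta+2\gamma\Sigma\frac{\nabla U}U\Bigr)\cdot\nabla Q-2\gamma\Sigma\frac{Q^2}{U^2}+2|\nabla\beta|\,Q+2\alpha\nabla U\cdot\nabla(\zeta cU).
\end{equation}
The last term equals
\[
  2\alpha\zeta cQ+2\alpha U\bigl[c\nabla\zeta+\zeta(\nabla c_0+\partial_x\gl)\bigr]\cdot\nabla U
  +2\alpha^2U^2\zeta\,(\partial_\ell\gl)\,(\nabla w_*+\nabla z)\cdot\nabla z .
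\]
We have $c\le K+G$ everywhere. Where $\nabla\zeta\ne0$ we have $t\le\tau$, so $|z|\le1$ and $c$ is tame. The final summand is non-positive if $|\nabla z|\ge|\nabla w_*|$. At such points the last term of~\eqref{eq:Q} is thus at most a tame multiple of $Q+Q^{1/2}$.

Let $\omega=1+(2\kappa+1)\mathsf d$, so that $1\le\omega\le2\kappa+2$. Suppose that the maximum of $\omega Q$ over $\mathcal Q$ is positive. It is not attained at $t=0$, where $Q=0$. Differentiating $\partial_\nv U=0$ along the tangent vector $\nabla U$ gives $\partial_\nv Q\le2\kappa Q$. Hence $\partial_\nv(\omega Q)\le-Q$, and the maximum is not attained on $\partial\Omega_t$ either. At the maximum point, therefore,
\[
  \nabla Q=-Q\nabla\log\omega,\qquad(\partial_t-\gamma\Delta)(\omega Q)\ge0 .
\]
If $|\nabla z|\le|\nabla w_*|$ there, the maximum is tame. Otherwise these two relations and~\eqref{eq:Q} give $Q^2\le K'(Q^{1/2}+Q+Q^{3/2})$ with $K'$ tame, and again the maximum is tame. No time derivative of $\zeta$ was used. So $|v|+|\nabla w|\le K_1$, where $K_1\ge1$ is tame and independent of $\tau$. We now fix
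\[
  \tau=\min\{t_1/2,\ 1/K,\ 1/K_1\}.
\]
Then (b) holds, and all derivatives of $\zeta$ are tame.

\emph{Higher derivatives.}
Each point of $\overline{\Omega_t}$ lies in a closed ball of radius $\frac12\min\{r_0,1/K_1\}$ contained in $\overline{\Omega_t}$. On this ball $n$ varies by a factor of at most $e$. The mass bound therefore makes $n$ tame. By Assumption~\ref{ass:data}, $\gl$ and each of its derivatives are tame at $(t,x,w)$. Thus $(\partial_t-\gamma\Delta)z$ is tame.

Rescale by $(t,x)\mapsto(a^2t,ax)$. In the new variables the lateral boundary of $\mathcal Q$ is, on a fixed scale, a graph with all derivatives bounded uniformly in $a$. Indeed, in the first stage the $k$-th time derivative of the radius becomes $O(a^{2-2k})$, and the later stages are dilations of a fixed domain. The local $W^{2,1}_p$ and Schauder estimates for the heat equation with a Neumann condition~\cite{lsu,lieberman} therefore hold with constants independent of $a$. The $W^{2,1}_p$ estimate with $p>d+2$ gives tame parabolic H\"older norms for $z$ and $\nabla z$. The lower-order terms in~\eqref{eq:z} involve only $z$ and $\nabla z$. Each application of the Schauder estimate then gains one parabolic derivative, with a bound polynomial in the previous ones. So all derivatives of $z$, and hence of $v$, are tame.

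\emph{The velocity.}
The rescaled domain $\mathcal Q$ has a Lipschitz boundary, uniformly in $a$. Stein's extension operator~\cite[Chapter~VI, Theorem~5]{stein} is bounded on every $W^{k,\infty}$, with a norm depending only on $k$, $d$ and the Lipschitz character. We extend $v$ by this operator, undo the scaling, and multiply by a cutoff that equals one on $\Ball_{a+2}$ and vanishes outside $\Ball_{a+3}$. This defines $v_a$, and all its derivatives are tame.

Since $v_a\cdot\nv=V$, the flow of $v_a$ maps $\Omega_0$ onto $\Omega_t$. A trajectory from $\Ball_a$ stays in $\Ball_{a+1}$ until time $\tau$, so $\zeta=1$ along the whole trajectory. By~\eqref{eq:n}, $w$ solves the equation for $\ell$ in~\eqref{eq:char} along it, with the same initial value. Hence $n=\mu[v_a]$ on the relatively open set swept out by these trajectories. On this set $R_{v_a}=v-b+\gamma\nabla w=0$, which proves (c).

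On the remaining trajectories, $\mu[v_a]$ has mass at most $e^{GT}\int_{|x|\ge a}\rho_0$ by~\eqref{eq:mass}. By~\eqref{eq:n}, $n$ has mass at most $e^{2+GT}\int_{|x|\ge a}\rho_0$ there. This proves (d).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flex}}\label{app:compare}

Parts (i) and (iii) are Lemma~\ref{lem:reflect}(c). Take $a\ge A$ so large that the bound in (d) is at most $\eta$. It remains to compare $n$ with $\nu$.

\paragraph{Times up to $t_1$.}
By~\eqref{eq:cover}, there is a smooth function $0\le\psi\le1$, compactly supported in the interior of $D$, with $\int(1-\psi)\rho_0\le3\eta$. For small $t$ its support lies in $\Psi_t(D)\subset\Omega_t$. Near this support, $y=\nu-n$ vanishes at $t=0$ and solves
\[
  \partial_ty+\nabla\!\cdot(by)-\gamma\Delta y=f(\nu)-f(n)-\nabla\!\cdot(\nu R_u).
\]
On $\{y>0\}$ we have $f(\nu)-f(n)\le Gy$, and everywhere $y_+\le\nu$. Kato's inequality gives
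\[
  \frac{\mathrm d}{\mathrm dt}\int\psi y_+\dd x\le\int\Bigl[\nu\,|b\cdot\nabla\psi+\gamma\Delta\psi|+\psi\bigl(G\nu+|\nabla\!\cdot(\nu R_u)|\bigr)\Bigr]\dd x\le C_\psi,
\]
where $C_\psi$ depends on neither $a$ nor $t_1$. Fix $t_1$ so small that, for $t\le t_1$,
\[
  \operatorname{supp}\psi\subset\Psi_t(D),\qquad C_\psi t\le\eta,\qquad\|\nu_t-\rho_0\|_{L^1}\le\eta,\qquad M_0(e^{Gt}-1)\le\eta .
\]
For these times $\int(\nu-n)_+\le5\eta$, $\int\nu\ge M_0-\eta$ and, by (d), $\int n\le M_0+2\eta$. Therefore
\begin{equation}\label{eq:early}
  \|\nu_t-n_t\|_{L^1}=2\int(\nu-n)_++\int n-\int\nu\le13\eta,\qquad t\le t_1 .
\end{equation}

\paragraph{Times after $t_1$.}
The boundary now moves with $u$, so the flux $\tilde\nu u$ satisfies the boundary condition of Lemma~\ref{lem:stab}. We apply that lemma to $\tilde\nu$ and $n$. By~\eqref{eq:corrector}, \eqref{eq:passages} and~\eqref{eq:early},
\[
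  \|\tilde\nu_t-n_t\|_{L^1(\Omega_t)}\le C\sqrt\eta,\qquad t\ge t_1,
\]
where $C$ depends only on $\gamma$, $T$, $G$ and $M_0$. Outside $\Omega_t\supset\Psi_t(D)$, the mass of $\nu$ is at most $2e^{GT}\eta$ by~\eqref{eq:mass} and~\eqref{eq:cover}.

Together with~\eqref{eq:corrector} and (d), these bounds give $\sup_t\|\mu[v_a]_t-\mu[u]_t\|_{L^1}\le C\sqrt\eta$. Choosing $\eta$ small proves (ii) for all $a$ above some $a_0$. For $1\le a<a_0$ we use $v_{a_0}$. \qed

\section{The secant residual}\label{app:secant}

This appendix proves the results of Section~\ref{sec:scheme}. We write $w=v-b$ and use the smoothing length $\sigma=\varepsilon/(B\sqrt d)$. By~\eqref{eq:r},
\begin{equation}\label{eq:scales}
  2r\le\sigma\le1,\qquad2Br\le\gamma,\qquad B^2r^2/\sigma^2\le\varepsilon,\qquad dB^4r^2\le\varepsilon .
\end{equation}
We use the following consequence of Bernstein's inequality. If $\widehat Z$ is the mean of $N$ independent copies of $Z\in[0,\bar z]$, then
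\begin{equation}\label{eq:bernstein}
  \E Z\le2\widehat Z+\varepsilon\quad\text{and}\quad\widehat Z\le2\E Z+\varepsilon
\end{equation}
with probability at least $1-2e^{-N\varepsilon/(10\bar z)}$.

\subsection{Proof of Theorem~\ref{thm:sound}}

We remove the fast trajectories and smooth the remaining density. The secant residual controls the flux error of the smoothed density, so Lemma~\ref{lem:stab} applies.

\paragraph{Fast trajectories.}
Let $\pi_0=\Prob(W>2B)$. If $W\le2B$, then $|R_j^s|\le2B+2\gamma/r\le\Gamma$. Hence
\begin{equation}\label{eq:Ylower}
  Y\ge|R_j^s(t,X_t)|^2\,\mathbf 1_{\{W\le2B\}}+\Gamma^2\,\mathbf 1_{\{W>2B\}} .
\end{equation}
In particular $d\Gamma^2\pi_0\le\jj(t)$ for every $t$, and $\pi_0\le C\Jsec(v)$. If $\pi_0=1$, part (i) follows because $\mu$ and $\rho$ have mass at most $M_0e^{GT}$. So assume that $\pi_0<1$.

Let $\hat\mu$ equal $\mu$ on the trajectories with $W\le2B$, and zero on the others. Then $\|\mu_t-\hat\mu_t\|_{L^1}\le C\pi_0$, and $|w|\le2B$ wherever $\hat\mu>0$. We suppress $t$ and define
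\[
  \hat S_j^s(x)=\frac2s\,\frac{\hat\mu(x+s\ev_j)-\hat\mu(x)}{\hat\mu(x+s\ev_j)+\hat\mu(x)},\qquad\hat R_j^s=w_j+\gamma\hat S_j^s,
\]
with $0/0=0$. The same quotient for $\mu$ is $S_j^s$. Put $x'=x+s\ev_j$. If $\hat\mu(x)>0$, the two quotients differ only when $\hat\mu(x')=0$. In that case
\[
  \hat\mu(x)\,|\hat S_j^s-S_j^s|^2(x)=\frac{16\,\mu(x)\mu(x')^2}{s^2(\mu(x)+\mu(x'))^2}\le\frac4{r^2}\,(\mu-\hat\mu)(x').
\]
Let $\E_s$ be the average over $r\le|s|\le2r$. By~\eqref{eq:carry} and~\eqref{eq:Ylower},
\begin{equation}\label{eq:F}
  \sum_j\E_s\int\hat\mu\,|\hat R_j^s|^2\dd x\le C\jj(t)+\frac{Cd\,\pi_0}{r^2}\le C\jj(t).
\end{equation}

\paragraph{The smoothing kernel.}
Since $\hat S_j^{-s}(x')=\hat S_j^s(x)$, we have the exact identity
\begin{equation}\label{eq:trapezoid}
  \frac{(\hat\mu\hat R_j^s)(x)+(\hat\mu\hat R_j^{-s})(x')}2
  =\frac{(\hat\mu w_j)(x)+(\hat\mu w_j)(x')}2+\gamma\,\frac{\hat\mu(x')-\hat\mu(x)}s .
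\end{equation}
Its right-hand side is linear in $\hat\mu$. We choose a kernel that turns the difference quotient into a derivative. Let $\kappa(y)=(\pi\sigma)^{-1}\operatorname{sech}(y/\sigma)$, let $\E_s^+$ be the average over $s\in[r,2r]$, and set
\[
  k(y)=\E_s^+\,\frac1s\int_0^s\kappa(y+y')\dd y',\qquad\bar k(y)=\E_s^+\,\frac{\kappa(y)+\kappa(y+s)}2 .
\]
These are probability densities, and $k'(y)=\E_s^+[(\kappa(y+s)-\kappa(y))/s]$. Since $|(\log\kappa)'|\le1/\sigma$, the values of $\kappa$ on $[y,y+2r]$ agree up to a factor $e^{2r/\sigma}$. So
\begin{equation}\label{eq:kernel}
  \kappa(y+y')\le e\,k(y)\quad(0\le y'\le2r),\qquad|\bar k-k|\le\frac{4r}\sigma\,k .
\end{equation}
Let $K(z)=\prod_ik(z_i)$. Then $\int|z_j|K\le C\sigma$ and $\int|z|^2K\le Cd\sigma^2$. Let $K_j$ and $\bar K_j$ be obtained from $K$ by replacing its $j$-th factor by $\kappa$ and $\bar k$, respectively.

The function $\nu=K*\hat\mu=\E[\mathbf 1_{\{W\le2B\}}e^{\lambda_t}K(\cdot-X_t)]$ is positive, smooth in $x$ and piecewise $C^1$ in $t$. It solves the perturbed equation of Lemma~\ref{lem:stab} on $\R^d$, with
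\[
  m=K*(\hat\mu v)-\nu b+\gamma\nabla\nu,\qquad\xi=K*f(\hat\mu)-f(\nu).
\]
Here we used $g(\mu)\hat\mu=f(\hat\mu)$, which holds because $\hat\mu$ is either $0$ or $\mu$ at each point.

\paragraph{Flux error.}
Let $I_j$ be the left-hand side of~\eqref{eq:trapezoid}, averaged by $\E_s^+$ and convolved with $K_j$. Then $I_j=\bar K_j*(\hat\mu w_j)+\gamma\partial_j\nu$, and therefore
\[
  m_j=I_j+(K-\bar K_j)*(\hat\mu w_j)+\bigl[K*(\hat\mu b)-\nu b\bigr]_j .
\]
By~\eqref{eq:kernel}, the first two terms are bounded by $e\,K*(\hat\mu\,\E_s|\hat R_j^s|)$ and $(4r/\sigma)\,K*(\hat\mu|w_j|)$. The vector in brackets has norm at most $G\,(|z|K)*\hat\mu$. We apply the Cauchy--Schwarz inequality for the measure $K(x-y)\hat\mu(y)\dd y$, whose mass is $\nu(x)$, and then integrate in $x$. With~\eqref{eq:F} and~\eqref{eq:scales} this gives
\begin{equation}\label{eq:flux}
  \int\frac{|m|^2}\nu\dd x\le C\Bigl(\jj(t)+\frac{B^2r^2}{\sigma^2}+d\sigma^2\Bigr)\le C(\jj(t)+\varepsilon).
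\end{equation}

\paragraph{Source error.}
The reaction is nonlinear, so we need $\nu$ to be close to $\hat\mu$ in $L^1$. Let
\[
  \phi_j(y)=\|\hat\mu(\cdot+y\ev_j)-\hat\mu\|_{L^1},\qquad a_j=\E_s\int\hat\mu\,|\hat S_j^s|\dd x .
\]
For $s>0$ we have $|\hat\mu(x')-\hat\mu(x)|=\frac s2\bigl[(\hat\mu|\hat S_j^s|)(x)+(\hat\mu|\hat S_j^{-s}|)(x')\bigr]$. Hence $\E_s^+\phi_j(s)\le2ra_j$. The function $\phi_j$ is even and subadditive. For $0\le y\le r/2$, averaging $\phi_j(y)\le\phi_j(s+y)+\phi_j(s)$ over $s\in[r,3r/2]$ gives $\phi_j(y)\le8ra_j$. Thus $\phi_j(y)\le8a_j(r+2|y|)$ for all $y$.

By~\eqref{eq:F} and $|w|\le2B$, we have $\sum_ja_j\le C\sqrt d\,\bigl(B+\sqrt{\jj(t)}\bigr)$. Translating one coordinate at a time, we obtain
\begin{equation}\label{eq:translate}
  \|\nu-\hat\mu\|_{L^1}\le\int K(z)\,\|\hat\mu(\cdot-z)-\hat\mu\|_{L^1}\dd z\le C\sigma\sum_ja_j\le C\varepsilon\bigl(1+\sqrt{\jj(t)}\bigr).
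\end{equation}
Under Assumption~\ref{ass:bounded}, $f$ is $2G$-Lipschitz in the density, and $|\partial_xf|$ is at most $G$ times the density. Write $\xi=[K*f(\hat\mu)-f(\hat\mu)]+[f(\hat\mu)-f(\nu)]$. Then~\eqref{eq:translate} gives
\begin{equation}\label{eq:source}
  \|\xi\|_{L^1}\le C\varepsilon\bigl(1+\sqrt{\jj(t)}\bigr)+C\sigma\sqrt d\le C(\jj(t)+\varepsilon).
\end{equation}

\paragraph{Conclusion.}
At time zero, $\|\nu_0-\rho_0\|_{L^1}\le M_0\pi_0+C\sigma\sqrt d\,\|\nabla\rho_0\|_{L^1}\le C(\Jsec(v)+\varepsilon)$. Lemma~\ref{lem:stab}, \eqref{eq:flux} and~\eqref{eq:source} now give $\|\nu_t-\rho_t\|_{L^1}^2\le C(\Jsec(v)+\varepsilon)$ for all $t$. Adding~\eqref{eq:translate} and $\|\mu_t-\hat\mu_t\|_{L^1}\le C\pi_0$ proves (i).

For (ii), apply~\eqref{eq:bernstein} to $Z=dTY$, which is at most $dT\Gamma^2\le Cd^2B^4\varepsilon^{-3}$. \qed

\subsection{Proof of Proposition~\ref{prop:complete}}

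The trajectories with $W>B$ contribute at most $dT\Gamma^2\,\Prob(W>B)$. On the others, $Y\le|R_j^s|^2$. Since $e^{\lambda_t}\ge M_0e^{-GT}$, it suffices by~\eqref{eq:carry} and~\eqref{eq:scales} to prove, for each $t$, $j$ and $s$, that
\begin{equation}\label{eq:complete}
  \int_{\{|w|\le B\}}\mu\,|R_j^s|^2\dd x\le C\int\mu\min\{R_j^2,|R_j|/r\}\dd x+CB^4r^2 .
\end{equation}
By symmetry we take $s>0$. Fix $x$ with $|w(x)|\le B$. For $0\le y\le s$ put
\[
  I(y)=\frac1\gamma\int_0^yw_j(x+y'\ev_j)\dd y',\qquad D(y)=\frac1\gamma\int_0^yR_j(x+y'\ev_j)\dd y' .
\]
Then $\log\mu(x+y\ev_j)-\log\mu(x)=D(y)-I(y)$. Since $|\nabla w|\le CB$, we have $|I(y)|\le CBr\le C$ and $|I(s)-sw_j(x)/\gamma|\le CBr^2$. The function $\tanh$ is bounded and Lipschitz, and $|z-\tanh z|\le z^2/2$. Therefore
\begin{equation}\label{eq:Rs}
  |R_j^s(x)|\le\frac Cr\min\{1,|D(s)|\}+CB^2r .
\end{equation}

Let $y_*$ be the first $y\in[0,s]$ with $|D(y)|=1$, and let $y_*=s$ if there is none. For $y\le y_*$ we have $\mu(x)\le C\mu(x+y\ev_j)$. Let $\mathsf h$ be the convex function equal to $z^2$ for $|z|\le1$ and to $2|z|-1$ otherwise. Jensen's inequality gives
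\[
  \min\{1,|D(s)|\}^2\le\mathsf h(D(y_*))\le\frac1s\int_0^{y_*}\mathsf h\Bigl(\frac s\gamma R_j(x+y\ev_j)\Bigr)\dd y .
\]
Moreover $r^{-2}\mathsf h(sR_j/\gamma)\le C\min\{R_j^2,|R_j|/r\}$. Combining these bounds with~\eqref{eq:Rs},
\[
  \mu(x)|R_j^s(x)|^2\le\frac Cs\int_0^s\bigl(\mu\min\{R_j^2,|R_j|/r\}\bigr)(x+y\ev_j)\dd y+CB^4r^2\mu(x).
\]
Integration in $x$ proves~\eqref{eq:complete}. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

Let $v$ have size at most $L$, and let $B=(1+2M_0)L^5/\varepsilon$. Then $|\nabla v|\le B$ and $\|\nabla\rho_0\|_{L^1}=M_0\E|S_0|\le2M_0L^2\le B$. The exponential moment gives $\E W^8\le CL^{16}$. By Markov's inequality and $d\le L$,
\[
  \frac d{r^2}\,\Prob(W>B)\le\frac{Cd^2B^4}{\varepsilon^3}\cdot\frac{L^{16}}{B^8}\le C\varepsilon .
\]
Proposition~\ref{prop:complete} therefore gives
\begin{equation}\label{eq:huber}
  \Jsec(v)\le C\int_0^T\!\!\int\mu\sum_j\min\{R_j^2,|R_j|/r\}\dd x\dd t+C\varepsilon\le C(J(v)+\varepsilon).
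\end{equation}

It remains to make~\eqref{eq:bernstein} uniform in $\theta$. Fix a draw $(X_0,t,j,s)$. By Gr\"onwall's lemma, both trajectories in Algorithm~\ref{alg:secant} are bounded by $e^{CL}(1+|X_0|)$, and they are Lipschitz in $\theta$ with a constant of the same form. We have $|\nabla\log\rho_0(x)|\le L(1+|x|)$. The right-hand side of the equation for $\ell$ has Lipschitz constants $L+G$ in $x$, $G$ in $\ell$ and $L(1+|x|)$ in $\theta$. Hence the two log-densities, the value $w(t,X_t)$ and $W$ are Lipschitz in $\theta$ with constant $e^{CL}(1+|X_0|)^2$. By~\eqref{eq:secant} and~\eqref{eq:Y},
\[
  |Y_\theta-Y_{\theta'}|\le r^{-2}e^{CL}(1+|X_0|)^2\,|\theta-\theta'| .
\]

Since $\E(1+|X_0|)^2\le CL^2$, we can cover the parameter set by at most $\exp\bigl(Cp(L+\log(L/\varepsilon))\bigr)$ subsets, on each of which
\[
  dT\,\E\bigl[\sup_\theta Y_\theta-\inf_\theta Y_\theta\bigr]\le\varepsilon .
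\]
The variables $dT\sup_\theta Y_\theta$ and $dT\inf_\theta Y_\theta$ are bounded by $dT\Gamma^2\le C(L/\varepsilon)^C$. We apply~\eqref{eq:bernstein} to all of them and take a union bound. With probability at least $1-\delta$, for all $\theta$,
\[
  \Jsec(v_\theta)\le2\Jsech(v_\theta)+2\varepsilon,\qquad\Jsech(v_\theta)\le2\Jsec(v_\theta)+3\varepsilon .
\]
Theorem~\ref{thm:sound}(i) and~\eqref{eq:huber} complete the proof. \qed

\section{The exponential cost of the carried score}\label{app:count}

This appendix proves Theorem~\ref{thm:count}.

\subsection{The upper bound}

We may take $\Lambda=\Lambda(v)\le LT$. Choose $B$ and $r$ as in Theorem~\ref{thm:oracle}, and put
\[
  Z=\int_0^T\sum_j\min\{R_j^2,|R_j|/r\}(t,X_t)\dd t .
\]
Theorem~\ref{thm:sound}(i), \eqref{eq:huber} and~\eqref{eq:carry} give $\Err(v)\le C(\E Z+\varepsilon)$. The score equation in~\eqref{eq:char} and $\partial_\ell\gl\le0$ give $|S_t|\le e^\Lambda(|S_0|+T(L+G))$. Therefore
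\[
  Z\le Z_1(1+|X_0|),\qquad Z_1=Ce^\Lambda L\sqrt d/r .
\]
The exponential moment gives $\E[(1+|X_0|)\mathbf 1_{\{|X_0|>a\}}]\le CLe^{-a/(2L)}$. For $a=2L\log(CLZ_1/\varepsilon)$ we thus have $\E[Z\mathbf 1_{\{|X_0|>a\}}]\le\varepsilon$. Since $\Lambda\le LT$, this choice satisfies $a\le C(L/\varepsilon)^C$.

The variable $Z\mathbf 1_{\{|X_0|\le a\}}$ is bounded by $C(L/\varepsilon)^Ce^\Lambda$. Its sample mean is at most $C\widehat J_N(v)$, because $e^{\lambda_t}\ge M_0e^{-GT}$. Part (i) follows from~\eqref{eq:bernstein}. \qed

\subsection{The heat equation with a reflecting hyperplane}

\paragraph{The velocity.}
Let $\sigma\le1/4$ and $\rho_0=\mathcal N(0,\sigma^2I)$. Let $\ev$ be a unit vector and put $y=\ev\cdot x-1$. Fix a smooth even function $F>0$ with $F(z)=e^{|z|}$ for $|z|\ge1$, and set
\[
  \tilde\rho_0(x)=\rho_0(x)\,e^{y/\sigma^2}F(y/\sigma^2).
\]
Then $\tilde\rho_0=\rho_0$ on $\{y\le-\sigma^2\}$, and $\tilde\rho_0$ is a constant multiple of $\mathcal N(x;\ev,\sigma^2I)F(y/\sigma^2)$. By Gaussian conditioning, its heat flow $\tilde\rho_t$ is the same multiple of $\mathcal N(x;\ev,\sigma_t^2I)F_\vartheta(y/\sigma_t^2)$, where
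\[
  \sigma_t^2=\sigma^2+2t,\qquad\vartheta=\sigma^{-2}-\sigma_t^{-2},\qquad F_\vartheta=F*\mathcal N(0,\vartheta).
\]
We take
\begin{equation}\label{eq:example}
  v=-\nabla\log\tilde\rho=\frac x{\sigma_t^2}-\frac{\ev}{\sigma_t^2}\Bigl[1+(\log F_\vartheta)'\bigl(y/\sigma_t^2\bigr)\Bigr].
\end{equation}

\paragraph{Size and stretching.}
The inequalities $|F^{(k)}|\le C_kF$ are preserved by convolution. So the derivatives of $\log F_\vartheta$ are bounded, uniformly in $\vartheta$. This gives $|\nabla v|+|\nabla(\nabla\!\cdot v)|\le C\sigma^{-6}$. It also gives $|\frac{\mathrm d}{\mathrm dt}(X_t/\sigma_t)|\le C\sigma_t^{-3}$, and hence $|v(t,X_t)|\le C\sigma^{-2}(1+|X_0|)$. Thus $v$ has size at most $C(d+\sigma^{-6})$.

The function $F-2\cosh$ and its derivatives are bounded. Hence $F_\vartheta=2e^{\vartheta/2}\cosh+O(1)$ in $C^2(\R)$, and $|(\log F_\vartheta)''|\le1+Ce^{-\vartheta/2}$. Since $\mathrm d\vartheta=2\sigma_t^{-4}\dd t$,
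\[
  \Lambda(v)\le\int_0^1\frac{\mathrm dt}{\sigma_t^2}+\frac12\int_0^{\sigma^{-2}}\bigl(1+Ce^{-\vartheta/2}\bigr)\dd\vartheta
  \le\frac1{2\sigma^2}+\log\frac1\sigma+C_1
\]
for an absolute constant $C_1\ge0$. Given a large $\Lambda$, choose $\sigma\le1/4$ so that the right-hand side equals $\Lambda$. Then $\sigma^{-2}\le2\Lambda$, so the size is at most $C(d+\Lambda^3)$. Also $\sigma e^{-1/(2\sigma^2)}=e^{C_1-\Lambda}$.

\paragraph{Proof of part (ii).}
Both $\mu$ and $\tilde\rho$ solve the continuity equation for $v$. Their ratio is therefore constant along trajectories, and $R_v=\nabla\log(\mu/\tilde\rho)$. It follows that $\partial_tR_v+\nabla(v\cdot R_v)=0$, so $P(v)\equiv0$ by~\eqref{eq:P}. It also follows that every point with $\ev\cdot x<1-\sigma^2$ is silent. Let $\mathrm Q$ be the upper tail of the standard normal distribution. A point drawn from $\rho_0$ fails to be silent with probability at most
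\[
  \mathrm Q(1/\sigma-\sigma)\le C\sigma e^{-1/(2\sigma^2)}\le Ce^{-\Lambda}.
\]
A union bound gives the stated probability.

Since $F_\vartheta$ is even, $\ev\cdot v=0$ on $\{y=0\}$, and no trajectory crosses this hyperplane. So $\mu_t$ gives the half-space $\{y>0\}$ the mass $\mathrm Q(1/\sigma)\le\mathrm Q(4)<10^{-4}$. For $t\ge1/2$, the solution $\rho_t$ gives it the mass $\mathrm Q(1/\sigma_t)\ge\mathrm Q(1)>0.158$. Hence $\|\mu_t-\rho_t\|_{L^1}\ge0.3$ for $t\ge1/2$, and $\Err(v)\ge1/25$. \qed

\paragraph{Proof of part (iii).}
Draw $\ev$ uniformly from the unit sphere, independently of the particles. Call a starting point $x$ \emph{near} if $|x|^2\le(1+\sigma^2)\sigma^2d$, and \emph{far} otherwise. We use the spherical cap bound $\Prob(\ev\cdot x\ge z|x|)\le e^{-dz^2/2}$ for $z\ge0$ and $x\ne0$~\cite[Lemma~2.2]{ball}. It shows that a near point fails to be silent with probability at most
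\[
  \exp\Bigl(-\frac{(1-\sigma^2)^2}{2\sigma^2(1+\sigma^2)}\Bigr)\le Ce^{-1/(2\sigma^2)}\le C\sqrt\Lambda\,e^{-\Lambda}.
\]

Along each trajectory, $\frac{\mathrm d}{\mathrm dt}R_v=-(\nabla v)^\top R_v$. Initially $|R_v|\le C\sigma^{-2}$, so $|R_v|\le C\Lambda e^\Lambda$ everywhere. The weight of a particle is $\rho_0/q_0$ at its starting point. Whatever $q_0$ is, the expected contribution of the far particles to $\widehat J_N(v)$ is therefore at most
\[
  C\Lambda^2e^{2\Lambda}\,\Prob\bigl(\chi_d^2>(1+\sigma^2)d\bigr)\le C\Lambda^2e^{2\Lambda}e^{-d\sigma^4/8}\le C\Lambda^2e^{-3\Lambda}.
\]
Here we used the Chernoff bound for a chi-square variable, $\sigma^4\ge1/(4\Lambda^2)$ and $d\ge160\Lambda^3$. By Markov's inequality, this contribution exceeds $e^{-\Lambda}$ with probability at most $Ce^{-\Lambda}$.

Thus $\Prob(\widehat J_N(v)>e^{-\Lambda})\le CN\sqrt\Lambda\,e^{-\Lambda}$ on average over $\ev$. By Fubini's theorem, the same bound holds for some fixed $\ev$. \qed

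\end{document}
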